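# Symmetrized KL-Divergence of Real Angular Central Gaussian Distributions Is a Squared Metric Exactly up to Dimension Seven

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the square root of the symmetrized Kullback–Leibler (KL) divergence is a metric on the angular central Gaussian distributions. On the unit sphere of $\mathbb R^d$, $d\ge2$, it is a metric if and only if $d\le7$. On the unit sphere of $\mathbb C^d$, $d\ge 2$, it is a metric if and only if $d\le6$. Consequently, it is a metric on the $p$-variate Cauchy distributions if and only if $p\le6$, which extends the known case $p=1$. In both angular families, the largest exponent that turns the symmetrized divergence into a metric is asymptotic to $\log4/\log d$ as $d\to\infty$. The main tool is a sharp growth inequality for the symmetrized expected logarithm of a central quadratic form.

**Keywords:** expected logarithm; central quadratic form; Kullback–Leibler divergence; triangle inequality; angular central Gaussian; multivariate Cauchy

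## 1. Introduction

The *angular central Gaussian* (ACG) distribution is the law of the direction of a zero-mean Gaussian vector. Its real and complex versions are standard models for directions and shapes [1,2]. Habib Zadeh and Hosseini [3] expressed the KL-divergence of two real ACG distributions through the expected logarithm of a *central quadratic form* (CQF). They gave methods for computing it and suggested its use as a dissimilarity in learning problems.

Many search and clustering algorithms need the triangle inequality [4,5]. It is therefore natural to ask whether the square root of the symmetrized, or Jeffreys, divergence

$$\mathrm J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$$

is a metric on the ACG family. For Gaussians no positive power of $\mathrm J$ is a metric, because its value between $\mathcal N(0,\mathbf I)$ and $\mathcal N(0,e^t\mathbf I)$ is $d(\cosh t-1)$. For ACG distributions, the answer depends on the dimension.

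The closest earlier work concerns univariate Cauchy distributions, which correspond to real ACG distributions with $d=2$. Their KL-divergence is elementary and symmetric [6], and Nielsen [7] showed that its square root is a metric. Nielsen and Okamura [8] showed that the exponent $1/2$ is optimal, that this metric embeds in a Hilbert space, and that symmetry is lost for multivariate Cauchy distributions. For central multivariate Cauchy distributions, Bouhlel and Rousseau [9] expressed the KL-divergence through Lauricella functions. Other known squared metrics include the Jensen–Shannon divergence [10] and Sra's S-divergence of positive definite matrices [11]. We know of no earlier result on the metric property of $\sqrt{\mathrm J}$ for ACG distributions with $d\ge3$. In those dimensions the divergence is not a function of the Fisher–Rao distance, so the one-variable argument of [7] does not apply.

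### 1.1. Contributions

Throughout the paper, $d\ge2$. The results are:

- A sharp quadratic growth inequality for the symmetrized expected logarithm of a CQF, valid exactly for $d\le7$ in the real case and $d\le6$ in the complex case (Theorem 1).
- A proof that $\sqrt{\mathrm J}$ is a metric on ACG distributions in exactly these dimensions (Theorem 2), and on $p$-variate Cauchy distributions exactly for $p\le6$ (Corollary 1).
- An explicit exponent that makes $\mathrm J$ a metric on ACG distributions in any given dimension, and the asymptotic value $\log4/\log d$ of the best exponent (Theorem 3).

The real case $d=7$ holds only narrowly: near the diagonal it rests on the inequality $143\le144$. The proof must therefore lose nothing in the worst direction. We reduce the problem to a mixed derivative in the largest and smallest weights of the CQF, and show that any failure would already occur for a CQF with two distinct weights.

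### 1.2. Outline

Section 2 establishes the growth inequality. Section 3 applies it to ACG and Cauchy distributions, and Section 4 concludes. The three longer proofs are given in the appendices. No proof relies on numerical computation.

## 2. Growth of the Symmetrized Expected Logarithm of a Central Quadratic Form

We treat both fields together by setting

$$(a,d_*)=(\tfrac12,7)\ \text{ for }\mathbb F=\mathbb R,\qquad (a,d_*)=(1,6)\ \text{ for }\mathbb F=\mathbb C.$$

We also write

$$n=ad,\qquad c=a(d-2),\qquad \Delta=n(n+2)-3c^2=2a\big[d-a(d^2-6d+6)\big].\tag{1}$$

In both cases, $\Delta\ge0$ if and only if $d\le d_*$.

Let $G_1,\dots,G_d$ be independent gamma random variables with shape $a$ and scale one. Up to a constant factor, $\sum_i\lambda_iG_i$ is a real or complex CQF with weights $\lambda_i$. Put $W_i=G_i/\sum_lG_l$. For $x\in\mathbb R^d$, define the *symmetrized expected logarithm*

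$$j(x)=\mathbb E\Big[\log\sum_iW_ie^{x_i}\Big]+\mathbb E\Big[\log\sum_iW_ie^{-x_i}\Big]=\mathbb E\Big[\log\sum_{i,l}W_iW_l\cosh(x_i-x_l)\Big].\tag{2}$$

This function is smooth, convex, even and nonnegative. It is unchanged by permuting the coordinates or adding a constant to all of them. It vanishes exactly at constant vectors.

**Theorem 1.** *If $d\le d_*$, then $j(tx)/t^2$ is nonincreasing in $t>0$ for every $x\in\mathbb R^d$. If $d>d_*$ and $e_1=(1,0,\dots,0)$, then $j(2te_1)>4j(te_1)$ for all sufficiently small $t>0$.*

We prove the theorem after three lemmas.

### 2.1. Reduction to the Extreme Weights

For $u\le v$, let $x^{u,v}$ be the vector with coordinates $\min\{v,\max\{u,x_i\}\}$. For $i\ne l$, write $H_{il}=-\partial_i\partial_lj$.

**Lemma 1.** *For $x\in\mathbb R^d$ and $t>0$,*

$$\frac{j(tx)}{t^2}=\iint_{u<v}\ \sum_{i:\,x_i>v}\ \sum_{l:\,x_l<u}H_{il}(tx^{u,v})\,du\,dv.\tag{3}$$

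**Proof.** Let $g(x)=j(tx)$ and $u_0=\min_ix_i$. Both $g$ and $\nabla g$ vanish at constant vectors. The fundamental theorem of calculus gives

$$g(x)=\int_{u_0}^\infty\sum_{i:\,x_i>v}\partial_ig(x^{u_0,v})\,dv,\qquad \partial_ig(x^{u_0,v})=-\int_{u_0}^v\sum_{l:\,x_l<u}\partial_l\partial_ig(x^{u,v})\,du.$$

Substituting the second identity into the first gives (3). □

In every term of (3), the index $i$ carries a largest coordinate of $x^{u,v}$ and the index $l$ carries a smallest one. By the invariances of $j$, it is enough to study $H_{1d}$ on the sets

$$\mathcal C_r=\{y\in\mathbb R^d:\ y_1=r,\ y_d=-r,\ |y_l|\le r\text{ for all }l\},\qquad r>0.$$

Set $m_1=m_d=a+1$, set $m_l=a$ for $1<l<d$, and define

$$I(y)=\int_0^\infty s\prod_{l=1}^d(1+se^{y_l})^{-m_l}\,ds.\tag{4}$$

The integral converges because $\sum_lm_l=n+2>2$. Differentiate (2) and use $Z^{-2}=\int_0^\infty se^{-sZ}ds$. Since $y_1+y_d=0$ on $\mathcal C_r$, we obtain

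$$H_{1d}(y)=\sum_\pm\mathbb E\left[\frac{G_1G_d}{\big(\sum_lG_le^{\pm y_l}\big)^2}\right]=a^2\big(I(y)+I(-y)\big),\qquad y\in\mathcal C_r.\tag{5}$$

### 2.2. Monotonicity of the Mixed Derivative

Define

$$F(y)=-\frac{d}{dt}\Big[I(ty)+I(-ty)\Big]_{t=1}.\tag{6}$$

The first lemma treats two distinct weights. It is here that the sign of $\Delta$ enters.

**Lemma 2.** *If $d\le d_*$, then $F(r,\dots,r,-r)\ge0$ for every $r>0$.*

Appendix A contains the proof. The second lemma allows arbitrary intermediate weights.

**Lemma 3.** *If $d\le d_*$, then $F\ge0$ on $\mathcal C_r$ for every $r>0$.*

Appendix B contains the proof.

**Proof of Theorem 1.** Let $d\le d_*$ and $y\in\mathcal C_r$. By (5) and Lemma 3,

$$\frac d{dt}H_{1d}(ty)=-\frac{a^2F(ty)}t\le0.$$

Thus every term in (3) is nonincreasing in $t$, which proves the first statement.

For the second, put $V=W_1(1-W_1)$, so that $j(te_1)=\mathbb E[\log(1+2V(\cosh t-1))]$. Since $W_1\sim\mathrm{Beta}(a,n-a)$,

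$$\frac{\mathbb E[V^2]}{\mathbb E[V]}=\frac{(a+1)(n-a+1)}{(n+2)(n+3)}=\frac16+\frac{\Delta}{12(n+2)(n+3)}.$$

The coefficient of $t^4$ in $j(te_1)$ is $\mathbb E[V]/12-\mathbb E[V^2]/2$. Therefore

$$j(te_1)=\mathbb E[V]\,t^2\left(1-\frac{\Delta\,t^2}{24(n+2)(n+3)}+O(t^4)\right).\tag{7}$$

If $d>d_*$, then $\Delta<0$, and the statement follows. □

## 3. Symmetrized KL-Divergence of Two ACG Distributions

### 3.1. Some Background on ACG Distributions

Let $\mathbf\Sigma$ be positive definite over $\mathbb F$, and let $\mathbf U$ be uniform on the unit sphere of $\mathbb F^d$. The law of $\mathbf\Sigma^{1/2}\mathbf U/\|\mathbf\Sigma^{1/2}\mathbf U\|$ is denoted by $\mathcal{ACG}(\mathbf\Sigma)$. Its density with respect to the uniform probability measure is

$$|\mathbf\Sigma|^{-a}(\mathbf z^*\mathbf\Sigma^{-1}\mathbf z)^{-n}.$$

Two matrices give the same distribution exactly when they are proportional.

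Let $P_i=\mathcal{ACG}(\mathbf\Sigma_i)$, and let $x$ be the vector of logarithms of the eigenvalues of $\mathbf\Sigma_2^{-1}\mathbf\Sigma_1$. The vector $(|U_i|^2)_i$ has the same law as $(W_i)_i$. Averaging the log-likelihood ratio therefore gives

$$\mathrm{KL}(P_1\|P_2)=-a\sum_ix_i+n\,\mathbb E\Big[\log\sum_iW_ie^{x_i}\Big].$$

In the real case, this is the formula of [3, Theorem 4]. Exchanging $P_1$ and $P_2$ replaces $x$ by $-x$, so

$$\mathrm J(P_1,P_2)=n\,j(x).\tag{8}$$

### 3.2. The Triangle Inequality in Low Dimensions

We first reduce to commuting matrices, a strategy also used for the S-divergence in [11]. We use Horn's inequality [12]. If $\mathbf A,\mathbf B$ are invertible and $\sigma(\cdot)$ lists singular values in decreasing order, then $\log\sigma(\mathbf{AB})$ is majorized by $\log\sigma(\mathbf A)+\log\sigma(\mathbf B)$. Equivalently, it is a convex combination of permutations of that vector.

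**Lemma 4.** *Let $\alpha>0$. Then $\mathrm J^\alpha$ is a metric on the ACG distributions if and only if $j^\alpha$ is subadditive on $\mathbb R^d$. A sufficient condition is*

$$j(tx)\le t^{1/\alpha}j(x)\qquad\text{for all }x\in\mathbb R^d,\ t\ge1.\tag{9}$$

**Proof.** Only the triangle inequality is in question. Diagonal matrices and (8) show that subadditivity is necessary.

Conversely, put $\mathbf A=\mathbf\Sigma_3^{-1/2}\mathbf\Sigma_2^{1/2}$ and $\mathbf B=\mathbf\Sigma_2^{-1/2}\mathbf\Sigma_1^{1/2}$. Since $j$ is convex and permutation invariant, Horn's inequality gives

$$j\big(2\log\sigma(\mathbf{AB})\big)\le j\big(2\log\sigma(\mathbf A)+2\log\sigma(\mathbf B)\big).$$

Subadditivity and (8) now give the triangle inequality.

Finally, assume (9) and let $f=j^\alpha$. Subadditivity is immediate if $x$ or $y$ is constant. Otherwise, put $\theta=f(x)/(f(x)+f(y))$. Convexity of $j$, followed by (9), yields

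$$f(x+y)\le\max\Big\{f\Big(\frac x\theta\Big),\,f\Big(\frac y{1-\theta}\Big)\Big\}\le f(x)+f(y).\qquad\square$$

**Theorem 2.** *The function $\sqrt{\mathrm J}$ is a metric on the ACG distributions on the unit sphere of $\mathbb R^d$ if and only if $d\le7$. It is a metric on the ACG distributions on the unit sphere of $\mathbb C^d$ if and only if $d\le6$.*

**Proof.** For $d\le d_*$, Theorem 1 gives (9) with $\alpha=1/2$. For $d>d_*$ and small $t>0$, it shows that the triangle inequality fails for the three matrices $\mathrm{diag}(e^{kt},1,\dots,1)$, $k=0,1,2$. □

The $p$-variate Cauchy distribution with location $\boldsymbol\mu$ and positive definite scatter matrix $\mathbf V$ has density proportional to

$$\big(1+(\mathbf v-\boldsymbol\mu)^\top\mathbf V^{-1}(\mathbf v-\boldsymbol\mu)\big)^{-(p+1)/2}.$$

**Corollary 1.** *On the family of all $p$-variate Cauchy distributions, $\sqrt{\mathrm J}$ is a metric if and only if $p\le6$.*

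**Proof.** The map $\mathbf z\mapsto(z_1,\dots,z_p)/z_{p+1}$ carries the real ACG family with $d=p+1$ bijectively onto this family (see, e.g., [13]). Outside a null set, it identifies only $\mathbf z$ and $-\mathbf z$. ACG densities are even, so the map preserves KL-divergences. □

**Remark 1.** The Hilbert space embedding of [8] does not extend to any $d\ge3$. The group $SL_d(\mathbb F)$ then has Kazhdan's property (T), so every continuous function of conditionally negative type on it is bounded [14]. If $\mathrm J^\alpha$ were a Hilbert space distance, then $g\mapsto\mathrm J(\mathcal{ACG}(gg^*),\mathcal{ACG}(\mathbf I))^{2\alpha}$ would be such a function. It is unbounded by (10) below.

### 3.3. The Best Exponent in High Dimensions

Let $L=-\mathbb E[\log W_1]=\Psi(ad)-\Psi(a)$, where $\Psi$ is the digamma function. Then $L=\log d+O(1)$. Write $R(x)=\max_ix_i-\min_ix_i$. We have

$$R(x)-2L\le j(x)\le\log\cosh R(x)\le\min\{R(x),R(x)^2\}.\tag{10}$$

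For the lower bound, keep only the term with the largest exponent in each of the first two sums in (2). For the upper bound, use the last expression in (2).

**Theorem 3.** *For each field and each $d\ge2$, there is a number $\alpha_d$ such that, for $\alpha>0$, the function $\mathrm J^\alpha$ is a metric on the ACG distributions exactly when $\alpha\le\alpha_d$. It satisfies*

$$\frac1{2L+3}\le\alpha_d\le\frac12,\tag{11}$$

*and $\alpha_d=1/2$ if and only if $d\le d_*$. Moreover, for both fields,*

$$\lim_{d\to\infty}\alpha_d\log d=\log4.\tag{12}$$

Appendix C contains the proof.

## 4. Conclusions

The square root of the symmetrized KL-divergence is a metric on real ACG distributions exactly up to dimension seven. On complex ACG distributions and on multivariate Cauchy distributions, it is a metric exactly up to dimension six. In the real case, the distance can be evaluated by two applications of the integral or series method of [3].

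In every higher dimension, a smaller power of the divergence is still a metric. We found the best exponent asymptotically. Its exact value for an individual $d>d_*$ is not determined here.

## Appendix A. Proof of Lemma 2

Write $(K*f)(r)=\int_0^rK(r-\rho)f(\rho)\,d\rho$. We use a standard fact from total positivity [15].

**Fact.** *Let $K$ be positive and log-concave on $(0,\infty)$. Let $f,g$ be positive on $(0,\infty)$ and integrable on bounded intervals. If $f/g$ is nonincreasing, then so is $(K*f)/(K*g)$.*

Indeed, the last ratio is the mean of $f/g$ under the density proportional to $K(r-\rho)g(\rho)\mathbf 1_{\rho<r}$. By log-concavity, these densities increase with $r$ in the likelihood ratio order.

Let $y=(r,\dots,r,-r)$, $S=\sinh$ and $q=n-1\ge0$. In (4), substitute $s=S(r-\rho)/S(\rho)$ with $0<\rho<r$. Then

$$1+se^{\pm r}=e^{\pm(r-\rho)}\frac{S(r)}{S(\rho)},\qquad |ds|=\frac{S(r)}{S(\rho)^2}\,d\rho.$$

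It follows that

$$I(y)+I(-y)=\frac{2\,(h*S^q)(r)}{S(r)^{q+2}},\qquad h(u)=\sinh u\,\cosh cu.\tag{A1}$$

We must show that (A1) is nonincreasing in $r$. With $D$ denoting differentiation, we use

$$D^2S^m=m^2S^m+m(m-1)S^{m-2}.$$

**The case $c\le1$.** Here $2h(u)=\sinh((1+c)u)+\sinh((1-c)u)$. For $0<\mu\le2$, the kernel $K_\mu(u)=\sinh(\mu u)/\mu$ is log-concave. Since $S^{q+2}$ and its derivative vanish at zero, $S^{q+2}=K_\mu*g$, where

$$g=(D^2-\mu^2)S^{q+2}=\big((q+2)^2-\mu^2\big)S^{q+2}+(q+2)(q+1)S^q.$$

The ratio $S^q/g$ is nonincreasing. By the Fact, so is $(K_\mu*S^q)/S^{q+2}$. The function (A1) is a nonnegative combination of at most two such ratios.

**The case $c>1$.** Now $q=c+2a-1>1$. Let $K$ be the convolution of the four functions $e^{\pm(c+1)u}$ and $e^{\pm(c-1)u}$ on $u\ge0$. It is log-concave, because convolution preserves log-concavity. For large $\zeta$, the Laplace transforms of $K$ and $h$ are

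$$\widehat K(\zeta)=\frac1{(\zeta^2-(c+1)^2)(\zeta^2-(c-1)^2)},\qquad \widehat h(\zeta)=(\zeta^2+c^2-1)\widehat K(\zeta).$$

At zero, $S^q$ vanishes with its first derivative, and $S^{q+2}$ vanishes with its first three derivatives. Hence $h*S^q=K*f$ and $S^{q+2}=K*g$, where

$$\begin{aligned}
f&=(D^2+c^2-1)S^q=S^{q-2}\big[B_0S^2+q(q-1)\big],\\
g&=(D^2-(c+1)^2)(D^2-(c-1)^2)S^{q+2}\\
&=S^{q-2}\Big[B_2S^4+(q+2)(q+1)\big(B_1S^2+q(q-1)\big)\Big].
\end{aligned}$$

Both functions are integrable at zero. The constants are

$$B_0=q^2+c^2-1>0,\qquad B_1=2(n^2-c^2),\qquad B_2=\prod_\pm\big((q+2)^2-(c\pm1)^2\big)>0.$$

Since $B_1-B_0=\Delta\ge0$, the ratio $g/f$ is a positive nondecreasing function of $S^2$. The Fact shows that (A1) is nonincreasing. □

## Appendix B. Proof of Lemma 3

For $d=2$, the claim is Lemma 2. Let $d\ge3$, so that

$$\tfrac12\le c\le\tfrac52\quad(\mathbb F=\mathbb R),\qquad 1\le c\le4\quad(\mathbb F=\mathbb C).\tag{B1}$$

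Let $y$ minimize $F$ on the compact set $\mathcal C_r$, and suppose that $F(y)<0$. The function $F$ is even and is unchanged by exchanging coordinates $1$ and $d$. We may therefore assume that

$$X:=\sum_lm_ly_l=a\sum_{1<l<d}y_l\ge0.$$

Choose $k$ with $1<k<d$ such that $y_k$ is the smallest of $y_2,\dots,y_{d-1}$. By Lemma 2, $y_k<r$. We will show that $\partial_kF(y)<0$, which contradicts minimality.

**Step 1: Identities.** Put $I^\pm=I(\pm y)$. Let $\langle\cdot\rangle^\pm$ denote the mean over $s$ with respect to the normalized integrand of $I^\pm$. Define

$$\pi_l^\pm=\frac{se^{\pm y_l}}{1+se^{\pm y_l}},\qquad \phi_l^\pm=\langle\pi_l^\pm\rangle^\pm,\qquad \psi_l^\pm=\frac{\langle\pi_k^\pm\pi_l^\pm\rangle^\pm}{\phi_k^\pm}.$$

The function $s^2\prod_l(1+se^{\pm y_l})^{-m_l}$ vanishes at $0$ and at $\infty$, and so does its product with $\pi_k^\pm$. Integrating their derivatives gives

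$$\sum_lm_l\phi_l^\pm=2,\qquad \sum_lm_l\psi_l^\pm+\psi_k^\pm=3.\tag{B2}$$

Set

$$z^\pm=\sum_lm_ly_l\phi_l^\pm,\qquad w^\pm=\sum_lm_ly_l\psi_l^\pm,\qquad u^\pm=w^\pm-y_k(1-\psi_k^\pm).$$

Differentiation under the integral sign yields

$$F=I^+z^+-I^-z^-,\qquad \frac{\partial_kF}a=I^+\phi_k^+(1-u^+)-I^-\phi_k^-(1+u^-).\tag{B3}$$

**Step 2: Comparisons.** Let $\eta=\max\{y_k,0\}$ and $\pi_*^\pm=se^{\pm\eta}/(1+se^{\pm\eta})$. Each $y_l$ is either at most $0$ or at least $\eta$. Hence $y_l\pi_l^+\ge y_l\pi_*^+$ and $y_l\pi_l^-\le y_l\pi_*^-$. Since $X\ge0$ and $\eta\ge y_k$, summing gives

$$\sum_lm_ly_l\pi_l^+\ge X\pi_k^+,\qquad \sum_lm_ly_l\pi_l^-\le X\pi_k^-.$$

Taking means, with and without the factor $\pi_k^\pm$, we obtain

$$z^+\ge X\phi_k^+,\qquad w^+\ge X\psi_k^+,\qquad z^-\le X\phi_k^-,\qquad w^-\le X\psi_k^-.\tag{B4}$$

The assumption $F<0$ now implies

$$0\le XI^+\phi_k^+<I^-z^-\le XI^-\phi_k^-.\tag{B5}$$

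In particular, $z^->0$ and $X>0$.

Next, put $\kappa_l=\psi_l^-/\phi_l^-$. This is the mean of the increasing function $\pi_k^-/\phi_k^-$ after the measure $\langle\cdot\rangle^-$ is reweighted by $\pi_l^-$. If $y_l\ge y_i$, then

$$\frac{\pi_l^-}{\pi_i^-}=\frac{s+e^{y_i}}{s+e^{y_l}}$$

is nondecreasing in $s$, and so $\kappa_l\ge\kappa_i$. Let $i_0$ be an index of the smallest positive coordinate of $y$. Then $y_l\kappa_l\ge y_l\kappa_{i_0}$ for every $l$, and therefore

$$w^-\ge\kappa_{i_0}z^->0.\tag{B6}$$

If $y_k\le0$, then $u^\pm\ge w^\pm\ge0$. In that case (B3) and (B5) already give $\partial_kF<0$.

From now on, assume $y_k>0$. Then $cy_k\le X\le cr$, and we may take $i_0=k$. Define $\delta$ by

$$w^-=(1-\delta)X\psi_k^-.$$

By (B4) and (B6), $0\le\delta<1$ and $z^-\le(1-\delta)X\phi_k^-$. Thus (B5) improves to

$$I^+\phi_k^+<(1-\delta)I^-\phi_k^-.$$

In view of (B3), it remains to prove

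$$u^+\ge0\qquad\text{and}\qquad u^-\ge-\delta.\tag{B7}$$

**Step 3: Lower bounds for $u^\pm$.** The numbers $\psi_l^+$ are ordered in the same way as the $y_l$. Apply Chebyshev's sum inequality with the weights $m_l+\mathbf 1_{l=k}$, whose total is $n+3=c+2a+3$. By (B2),

$$u^+\ge\frac{3(X+y_k)}{n+3}-y_k\ge\frac{2(c-a)}{n+3}\,y_k\ge0.$$

This is the first half of (B7).

For the rest of the proof, $\pi_l,\phi_l,\psi_l$ denote the quantities with superscript "$-$". For $l\ne d$ we have $y_l\ge y_k>0$, so $\phi_l\le\phi_k$ and $\psi_l\le\psi_k$. Consequently,

$$m_d\,r(\psi_d-\psi_k)\le\sum_lm_ly_l(\psi_k-\psi_l)=\delta X\psi_k\le\delta cr\psi_k.$$

Together with (B2), this gives

$$3\le(n+3)\psi_k+m_d(\psi_d-\psi_k)\le(n+3+c\delta)\psi_k.$$

Since $u^-=\psi_k\big((1-\delta)X+y_k\big)-y_k$, we conclude that

$$u^-\ge y_k\,\frac{2(c-a)-4c\delta}{c+2a+3+c\delta}.\tag{B8}$$

**Step 4: An upper bound for $y_k$.** Write $b=m_d=a+1$ and $M=\sum_{l\ne d}m_l=c+b$. Since $y_l\le r$, the inequalities $z^->0$ and $w^->0$ imply

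$$b\phi_d<\sum_{l\ne d}m_l\phi_l\le M\phi_k,\qquad b\psi_d<\sum_{l\ne d}m_l\psi_l\le M\psi_k.$$

The second chain and (B2) give $3>b\psi_d(2+1/M)$. Hence

$$\frac{\phi_d}{\phi_k}<\frac Mb,\qquad \psi_d<\frac{3M}{b(2M+1)}.\tag{B9}$$

Taking the mean of the identity $e^{r+y_k}\pi_k(1-\pi_d)=\pi_d(1-\pi_k)$ yields

$$e^{2y_k}\le e^{r+y_k}=1+\frac{\phi_d/\phi_k-1}{1-\psi_d}.\tag{B10}$$

In the real case, $b=3/2$ and $M\le4$. The bounds in (B9) are then at most $8/3$ and $8/9$, so $e^{2y_k}<16<e^3$. In the complex case, $b=2$ and $M\le6$. The bounds are at most $3$ and $9/13$, so $e^{2y_k}<15/2<e^{5/2}$. Thus $y_k<y_*$, where $y_*=3/2$ in the real case and $y_*=5/4$ in the complex case.

**Step 5: Conclusion.** If the numerator in (B8) is nonnegative, then $u^-\ge0$. Otherwise, by Step 4, the inequality $u^-\ge-\delta$ follows from

$$Q:=\delta(c+2a+3+c\delta)+y_*\big(2(c-a)-4c\delta\big)\ge0.$$

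The expression $Q$ is affine in $c$. It is therefore enough to check the endpoints in (B1):

| Field | $Q$ at the smallest $c$ | $Q$ at the largest $c$ |
|---|---|---|
| $\mathbb R$ | $\delta(\delta+3)/2$ | $(1-\delta)(12-5\delta)/2$ |
| $\mathbb C$ | $\delta(\delta+1)$ | $(3-2\delta)(5-4\delta)/2$ |

All four entries are nonnegative for $0\le\delta\le1$. This proves (B7), so $\partial_kF(y)<0$, the required contradiction. □

## Appendix C. Proof of Theorem 3

Write $\chi(u)=\cosh u-1$ and $A=\sum_{i,l}W_iW_l\,\chi(x_i-x_l)$, so that $j(x)=\mathbb E[\log(1+A)]$.

**Step 1: Proof of (11).** Let $R=R(x)$. For $|u|\le R$,

$$u\sinh u\le(R+2)\chi(u)\qquad\text{and}\qquad u\sinh u\le R\cosh u.$$

Differentiating (2) and using $A/(1+A)\le\log(1+A)$, we get

$$x\cdot\nabla j(x)\le\min\{(R+2)j(x),\,R\}.$$

If $R\le2L+1$, the first bound is at most $(2L+3)j(x)$. If $R>2L+1$, then (10) gives $j(x)\ge1$ and $R\le(2L+1)j(x)$. Thus $x\cdot\nabla j\le(2L+3)j$ everywhere. Integration along rays gives (9) with $\alpha=1/(2L+3)$.

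By (7), no exponent above $1/2$ gives a metric. The admissible exponents form a closed subset of $(0,\infty)$, and a power of a metric with exponent in $(0,1]$ is again a metric. This proves the existence of $\alpha_d$ and (11). The equality case is Theorem 2.

**Step 2: Comparison with explicit sums.** Put $\bar A(x)=\mathbb E[A]$ and $T(x)=\sum_i\chi(x_i)$. The Dirichlet moments satisfy

$$\mathbb E[W_1W_2]=\frac1{d(d+1/a)}\ge\frac1{2d^2},\qquad \mathbb E[W_1^2W_2^2]\le9\,\mathbb E[W_1W_2]^2.$$

By Minkowski's inequality, $\mathbb E[A^2]\le9\bar A^2$. By the Cauchy–Schwarz inequality, $\mathbb E[A/(1+A)]\ge\bar A^2/\mathbb E[A(1+A)]$ for nonconstant $x$. This gives the lower bound in

$$\frac{\bar A(x)}{1+9\bar A(x)}\le j(x)\le\frac{2T(x)}d.\tag{C1}$$

The upper bound follows by applying $\log v\le v-1$ to the first two expectations in (2).

Let $\omega(R)=\min\{R,R^2\}$. We also have

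$$\frac{\omega(R(x))}{5d^2}\le j(x)\le\omega(R(x)).\tag{C2}$$

The upper bound is in (10). For $R\le1$, the lower bound follows from (C1) and $\bar A\ge R^2/(2d^2)$. For $R>1$, it follows from the convexity inequality $j(x)\ge R\,j(x/R)$.

**Step 3: The upper limit.** Take $x=(\log d)e_1$. Then $\bar A(x)\to1$ as $d\to\infty$. By (C1), for large $d$,

$$j(x)\ge\tfrac1{11},\qquad j(x/2)\le d^{-1/2}.$$

Subadditivity forces $(\sqrt d/11)^{\alpha_d}\le2$. Hence $\limsup\alpha_d\log d\le\log4$.

**Step 4: Two bounds for $j(x+y)$.** Suppose that $0<j(y)\le j(x)$, and put $\rho=j(y)/j(x)$. We claim that, with an absolute constant $C$,

$$\frac{j(x+y)}{j(x)}\le C\log d\cdot\max\{1,\sqrt{d\rho}\}.\tag{C3}$$

By (10) and subadditivity of $R$, we have $j(x+y)\le2j(x)+4L$. This proves (C3) when $j(x)\ge1/18$.

Suppose that $j(x)<1/18$. Shift $x$ and $y$ so that each has median zero. For each $i$, at least $d/2$ indices $l$ then satisfy $|x_i-x_l|\ge|x_i|$. Hence $\bar A(x)\ge T(x)/(4d)$. By (C1), $\bar A(x)\le2j(x)$, so $T(x)\le8d\,j(x)$. The same holds for $y$. The inequality

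$$\chi(u+v)\le2\chi(u)+2\chi(v)+2\chi(u)\chi(v)$$

and (C1) now give $j(x+y)\le64j(x)+256d\,j(x)j(y)$. Combining our two estimates,

$$j(x+y)\le64j(x)+\min\{4L,\,256d\,j(x)j(y)\}\le j(x)\big(64+32\sqrt{Ld\rho}\big).$$

This proves (C3).

For very small $\rho$ we need a finer bound:

$$\frac{j(x+y)}{j(x)}\le1+45d^3\sqrt\rho\qquad\text{if }5d^2\rho<1.\tag{C4}$$

Let $\theta=R(y)/R(x)$. By (C2), $\omega(R(y))\le5d^2\rho\,\omega(R(x))$. Hence $\theta<1$ and $\theta^2\le5d^2\rho$. By convexity and (C2),

$$j(x+y)\le(1-\theta)j(x)+\theta\,j(x+y/\theta)\le j(x)+\theta\,\omega(2R(x))\le(1+20d^2\theta)\,j(x),$$

which gives (C4).

**Step 5: The lower limit.** Fix $0<\beta<\log4$ and let $\alpha=\beta/\log d$. By Lemma 4, it suffices to show that for all large $d$, uniformly in $x,y$ as in Step 4,

$$\big(j(x+y)/j(x)\big)^\alpha\le1+\rho^\alpha.\tag{C5}$$

If $\rho\le d^{-13}$ and $d$ is large, then (C4) bounds the left side by $1+\rho^{1/4}$, which is at most $1+\rho^\alpha$.

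If $\rho>d^{-13}$, then (C3) bounds the left side by

$$(C\log d)^\alpha\max\{1,\,e^{\beta/2}\rho^{\alpha/2}\}.$$

The right side is at least $\max\{1+e^{-13\beta},\,2\rho^{\alpha/2}\}$. Since $(C\log d)^\alpha\to1$ and $e^{\beta/2}<2$, inequality (C5) again holds for all large $d$.

Thus $\liminf\alpha_d\log d\ge\beta$. Letting $\beta$ increase to $\log4$ completes the proof of (12). □
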